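# Epistemic Logic Programs: the limits of top-down splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Epistemic Splitting Property* (ESP) prescribes how the world views of an Epistemic Logic Program are obtained bottom-up from two layers. It has been contested because it forbids the upper layer to discard answer sets of the lower one. Costantini and Formisano proposed to proceed top-down instead, computing the world views of the top in advance for each assumption about the bottom. We study all combination rules of this kind at once. We consider finite ground programs and any semantics that extends the answer set semantics and meets three elementary postulates, which hold for G91, G11, K15, S16 and FAEEL. We prove that: (i) if some rule yields the world views from the text of the bottom and the precomputed world views of the top, then the semantics merely selects among the views of an operator satisfying ESP; (ii) if, moreover, querying an ordinary program does not alter its answer sets, then no top can discard any of them; (iii) ESP is equivalent to compositionality; (iv) if knowledge about facts is evaluated in the usual way, further information about the top is of no help unless it takes $\Omega(2^k)$ bits on splitting sets of $k$ atoms. G11, K15 and S16 all need that many.

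## 1 Introduction

Epistemic Logic Programs (ELPs) go back to Gelfond (1991). They add to Answer Set Programming (ASP) an operator $\mathbf K$, by which a rule can ask whether a literal holds in all answer sets. The meaning of a program is a collection of *world views*, each of which is a set of answer sets. Many definitions of world view compete (see Fandinno et al. 2022 for a survey). Among them are G91 (Gelfond 1991), G11 (Gelfond 2011), K15 (Kahl et al. 2015), S16 (Shen and Eiter 2016) and FAEEL (Cabalar et al. 2019).

To compare these definitions, Cabalar et al. (2021) introduced the *Epistemic Splitting Property* (ESP), following Lifschitz and Turner (1994) and Watson (2000). Suppose that a "top" part of a program refers to a "bottom" part only through $\mathbf K$. ESP says that one may compute a world view of the bottom, simplify the top accordingly, and combine the results. G91 and FAEEL satisfy ESP, whereas G11, K15 and S16 do not (Cabalar et al. 2021; Fandinno 2019).

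Shen and Eiter (2020) object that ESP is too strong: a constraint in the top should be able to cut answer sets out of the bottom. Costantini and Formisano (2024) set out to reconcile this view with modularity. They compute the world views of the top in advance, for each truth assignment to the literals that refer to the bottom, and give a rule that combines them with subsets of world views of a modified bottom. They ask which semantics admit such a top-down splitting.

The known results concern particular combination rules, so they leave open whether a better rule would succeed. In this paper we allow *any* rule. It may read and rewrite the whole bottom, and it need not be computable. We call a semantics *top-modular* if some such rule recovers its world views from the bottom and the precomputed world views of the top. Our results concern finite ground programs and *regular* semantics, that is, those meeting three postulates shared by the five semantics above.

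1. A top-modular semantics only selects among the views of an operator that satisfies the bottom-up property ESP (Theorem 7.1).
2. Suppose also that merely querying an ordinary ASP program does not alter its answer sets, as is true in all five semantics. Then no top can cut these answer sets, and the semantics coincides with G91 on epistemically stratified programs (Theorem 7.1).
3. ESP holds if and only if the world views of the whole are *some* function of those of the two parts (Theorem 7.2). Thus, to reject ESP is to reject compositionality in terms of world views.
4. For semantics that evaluate knowledge about facts in the usual way, allowing the rule $o(2^k)$ extra bits about the top changes nothing, where $k$ is the size of the splitting set (Theorem 7.3). G11, K15 and S16 each need $\Omega(2^k)$ extra bits (Corollary 7.1).

Module theorems for ASP establish compositionality for one given semantics (Oikarinen and Janhunen 2008). We argue in the opposite direction, from compositionality to the splitting equation, for an unknown semantics. The closest earlier statement is Theorem 6.1 of Costantini and Formisano, which relates ESP to one specific top-down rule.

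Sections 2 and 3 review ASP and ELPs, and Section 4 reviews splitting. Section 5 shows the obstacle on small examples. Section 6 develops our framework, Section 7 proves the main theorems, and Section 8 concludes.

## 2 Answer Set Programming and Answer Set Semantics

We fix an infinite set of atoms. As in Cabalar et al. (2021), an *objective literal* has the form $a$, $\mathit{not}\,a$ or $\mathit{not}\,\mathit{not}\,a$, where $a$ is an atom. An *objective program* is a finite set of rules
$$a_1\mid\dots\mid a_n\leftarrow L_1,\dots,L_m ,$$
whose head is a set of atoms and whose body is a set of objective literals. A rule with $n=0$ is a *constraint*, and the rule with $n=m=0$ is the *empty constraint*. We write $At(\Pi)$ for the set of atoms in $\Pi$.

A set of atoms $I$ is an *answer set* of $\Pi$ if it is a minimal model of the program obtained by replacing each literal that begins with $\mathit{not}$ by its truth value in $I$. The set of answer sets is $AS(\Pi)$, and $\Pi$ is *consistent* if this set is nonempty. Throughout, truth values are simplified away: a true body literal is dropped, and a false one deletes its rule.

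We use the Splitting Theorem (Lifschitz and Turner 1994; for this syntax, Cabalar et al. 2021, Section 3). Let $P,Q$ be objective, let $At(P)\subseteq U$, and suppose that no atom of $U$ occurs in a head of $Q$. Then the answer sets of $P\cup Q$ are the sets $I\cup J$, where $I\in AS(P)$ and $J$ is an answer set of $Q$ with the atoms of $U$ replaced by their truth values in $I$.

A *view* is a nonempty finite set of finite sets of atoms. For sets of sets of atoms, put
$$V\sqcup W=\{I\cup J: I\in V,\ J\in W\},\qquad W|_U=\{I\cap U: I\in W\}.$$
If $P$ and $Q$ share no atoms, then $AS(P\cup Q)=AS(P)\sqcup AS(Q)$.

Every view $W$ equals $AS(O_W)$ for an objective program $O_W$ on the atoms $X=\bigcup W$. Take the rules $a\leftarrow\mathit{not}\,\mathit{not}\,a$ for $a\in X$, and exclude each subset of $X$ outside $W$ by a constraint.

## 3 Epistemic Logic Programs

A *subjective literal about* an atom $a$ has the form $\mathbf K\ell$ or $\mathit{not}\,\mathbf K\ell$, where $\ell$ is $a$ or $\mathit{not}\,a$. These two forms are complementary, and $\overline L$ denotes the complement of $L$. A view $W$ satisfies $\mathbf K\ell$ if $\ell$ holds in all members of $W$, and it satisfies $\mathit{not}\,\mathbf K\ell$ otherwise.

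An ELP, or simply *program*, is a finite set of rules whose bodies may also contain subjective literals. A *subjective constraint* is a constraint with no objective literals. A view $W$ is a *model* of $\Pi$ if each $I\in W$ satisfies every rule, with subjective literals evaluated in $W$.

A *pre-semantics* $\mathcal S$ assigns to each program $\Pi$ a set $\mathcal S(\Pi)$ of views built from $At(\Pi)$, called its *world views*. It is a *semantics* if, for objective $\Pi$, we have $\mathcal S(\Pi)=\{AS(\Pi)\}$ when $\Pi$ is consistent and $\mathcal S(\Pi)=\emptyset$ otherwise.

Under G91, G11 and K15, a view $W$ is a world view of $\Pi$ if $W=AS(\Pi^W)$. The reduct $\Pi^W$ is obtained as follows.

- **G91.** Replace each subjective literal by its truth value in $W$.
- **G11.** Do the same, except that a true literal $\mathbf K\ell$ is replaced by $\ell$.
- **K15.** Replace each occurrence of $\mathbf K\ell$, also under $\mathit{not}$, by $\ell$ if $W$ satisfies $\mathbf K\ell$, and by false otherwise.

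We take S16 in its formulation by means of K15. Its world views are the K15 world views for which the set of true expressions $\mathbf K\ell$ occurring in $\Pi$ is minimal under inclusion.

About FAEEL we need only the following: it is a semantics, its definition is invariant under renaming atoms, its world views are G91 world views (Cabalar et al. 2019), and it satisfies ESP (Fandinno 2019).

## 4 Epistemic Logic Programs: Useful Properties

Let $U$ be a finite set of atoms. A *profile on $U$* is a set consisting of exactly one literal from each complementary pair of subjective literals about atoms of $U$. The profile on $U$ satisfied by a view $W$ is $\pi_U(W)$. A profile $\Phi$ *satisfies* a set of subjective constraints about $U$ if none of their bodies is contained in $\Phi$.

**Definition 4.1 (Splitting).** A *bottom over $U$* is a program $B$ with $At(B)\subseteq U$. A *top over $U$* is a program $T$ in which atoms of $U$ occur only in subjective literals. For a profile $\Phi$ on $U$, the program $T/\Phi$ results from $T$ by evaluating the subjective literals about $U$ according to $\Phi$.

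**Property 4.1 (ESP; Cabalar et al. 2021).** A pre-semantics $\mathcal S$ satisfies ESP if, for every bottom $B$ and top $T$ over the same $U$,
$$\mathcal S(B\cup T)=\{V\sqcup W:\ V\in\mathcal S(B),\ W\in\mathcal S(T/\pi_U(V))\}.$$

We allow $B$ and $T$ to share subjective constraints, which makes no difference when world views are models. A semantics with ESP also has *subjective constraint monotonicity*: for every finite set $C$ of subjective constraints, the world views of $\Pi\cup C$ are the world views of $\Pi$ that satisfy $C$.

A program is *epistemically stratified* if its atoms can be assigned levels with the following property. In each rule, the atoms of the head and of the objective body have the same level, and this level exceeds those of the atoms in subjective literals.

On such programs, every semantics with ESP coincides with G91 and yields at most one world view (Cabalar et al. 2021, Theorem 2; Fandinno 2019, Theorem 7). Indeed, one splits off the subjective constraints and then one level at a time, and each simplified top is objective.

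## 5 Observations

The standard example in the debate is
$$\Pi_1=\{\,p\mid q,\quad \leftarrow\mathit{not}\,\mathbf Kp\,\}.$$
Under ESP it has no world view. Under K15 and S16 the constraint cuts away the answer set $\{q\}$, leaving the world view $\{\{p\}\}$.

The Top-down Epistemic Splitting Property (TDESP) of Costantini and Formisano is designed to reproduce this. The literals $\mathbf K\ell$ required by constraints of the top are first replaced by $\ell$ in the bottom. Then a subset of a world view of the bottom is joined with a world view of the top whose requirements it meets. TDESP demands that the result be a world view.

This particular rule is unsound. Consider
$$B=\{\,p\mid q,\quad s\leftarrow p,\quad r\leftarrow\mathbf Ks\,\},\qquad T=\{\,\leftarrow\mathit{not}\,\mathbf Kp\,\}.$$
Applied to $B$ with splitting set $\{p,q,s\}$, TDESP gives the world view $\{\{p,s\},\{q\}\}$. Now apply it to $B\cup T$ with splitting set $At(B)$. The bottom is not rewritten, since it does not mention $\mathbf Kp$, and we obtain $\{\{p,s\}\}$. This view violates $r\leftarrow\mathbf Ks$. Hence no semantics whose world views are models satisfies TDESP. In particular, their Theorem 7.1, which asserts TDESP for K15, does not hold as stated.

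One might try to repair the rule, but a second example shows a deeper obstacle. Let
$$\begin{aligned}
\Omega&=\{\,p\mid q,\quad r\mid s,\quad\leftarrow\mathit{not}\,\mathbf Kp,\ \mathit{not}\,\mathbf Kr\,\},\\
\Omega_1&=\{\,p\mid q,\quad r\mid s,\quad r\leftarrow\mathit{not}\,\mathbf Kp\,\},\\
\Omega_2&=\{\,p\mid q,\quad r\mid s,\quad p\leftarrow\mathit{not}\,\mathbf Kr\,\}.
\end{aligned}$$
Suppose that $\Pi_1$ has the single world view $\{\{p\}\}$, and likewise for its copy on $r,s$. Take $\{p\mid q\}$ as the bottom. The tops of $\Omega$ and $\Omega_1$ then have the same world views: $\{\{r\},\{s\}\}$ if $\mathbf Kp$ is assumed, and $\{\{r\}\}$ otherwise.

A rule that sees only these world views of the top must treat $\Omega$ and $\Omega_1$ alike. Taking $\{r\mid s\}$ as the bottom, it must also treat $\Omega$ and $\Omega_2$ alike. Yet all five semantics give $\Omega_1$ only the world view $\{\{p,r\},\{q,r\}\}$, and $\Omega_2$ only $\{\{p,r\},\{p,s\}\}$.

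The argument works because two copies of a program, linked by subjective constraints, can each play the role of the top. It resembles Gibbard's (1974) paradox in social choice, in which two agents each control their own coordinate. We now turn it into a general method.

## 6 Our Proposal

We first define top-down splitting without fixing a combination rule. We then study the world views that constraints can bring about, and finally give examples that delimit the main result.

### 6.1 Preliminaries and Key Definitions

**Definition 6.1 (Table).** The *table* of a top $T$ over $U$ is the function $\tau_U(T)$ that maps each profile $\Phi$ on $U$ to $\mathcal S(T/\Phi)$.

The table lists the world views of the top together with their "requisite sets", in the terminology of Costantini and Formisano. We compute each entry separately, which is how these world views are used in the proof of their Theorem 6.1.

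**Definition 6.2 (Modularity).** Let $B,B_0,B_1$ range over bottoms and $T,T_0,T_1$ over tops, all over the same arbitrary $U$. A semantics $\mathcal S$ is:

- *top-modular* if $\tau_U(T_0)=\tau_U(T_1)$ implies $\mathcal S(B\cup T_0)=\mathcal S(B\cup T_1)$;
- *bottom-modular* if $\mathcal S(B_0)=\mathcal S(B_1)$ implies $\mathcal S(B_0\cup T)=\mathcal S(B_1\cup T)$;
- *compositional* if it is both.

Thus $\mathcal S$ is top-modular exactly when $\mathcal S(B\cup T)$ is some function of $U$, $B$ and $\tau_U(T)$. It is compositional exactly when $\mathcal S(B\cup T)$ is some function of $U$, $\mathcal S(B)$ and $\tau_U(T)$.

For a profile $\Phi$ on $X$, let
$$\mathit{Fix}(\Phi)=\{\,\leftarrow\overline L\ :\ L\in\Phi\,\}.$$
A view $W$ satisfies these constraints if and only if $\pi_X(W)=\Phi$.

**Definition 6.3 (Regular semantics).** A semantics $\mathcal S$ is *regular* if it meets the following postulates.

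- **(P1) Soundness.** Each world view of $\Pi$ is a model of $\Pi$ and uses only atoms that occur in heads of $\Pi$.
- **(P2) Renaming.** $\mathcal S$ commutes with permutations of the atoms.
- **(P3) Confirmation.** If $W\in\mathcal S(\Pi)$ and $X\supseteq At(\Pi)$ is finite, then $\mathcal S(\Pi\cup\mathit{Fix}(\pi_X(W)))=\{W\}$.

By (P3), a world view that is already accepted is singled out by demanding exactly the knowledge it provides. This does not prevent constraints from creating new world views, as in $\Pi_1$.

Under (P1), top-modularity is unaffected if one requires all subjective constraints to lie in the top. Moving those of $B$ into $T_0$ and $T_1$ keeps the two tables equal.

Two further conditions will be assumed only where stated. Let $P[\Phi]$ denote $P$ with the literals of $\Phi$ added to every rule body.

**Definition 6.4 (Passive program).** A *query over $U$* is a program $Q=\bigcup_\Phi P_\Phi[\Phi]$, where $\Phi$ ranges over the profiles on $U$ and each $P_\Phi$ is a consistent objective program with no atoms in $U$. A program $\Pi$ is *passive* if, for $U=At(\Pi)$ and every query $Q$ over $U$,
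$$\{W|_U: W\in\mathcal S(\Pi\cup Q)\}=\mathcal S(\Pi).$$

A query is a case distinction on what is known, and every case is consistent. It therefore demands nothing of $\Pi$. Passivity says that it also has no effect on $\Pi$.

**Definition 6.5 (Evaluation of facts).** $\mathcal S$ *evaluates facts* if, for every top $T$ over a finite set $Z$ and every $F\subseteq Z$, read as a set of facts,
$$\mathcal S(F\cup T)=\{\{F\}\sqcup W:\ W\in\mathcal S(T/\pi_Z(\{F\}))\}.$$

**Proposition 6.1.** *G91, G11, K15, S16 and FAEEL are regular, and under each of them all objective programs are passive. Under G91, G11, K15 and FAEEL all programs are passive, and these four semantics evaluate facts.*

*Proof.* *Regularity.* (P2) is immediate. For each of the three reducts, a set $I\in W$ satisfies $\Pi^W$ if and only if it satisfies $\Pi$ with subjective literals evaluated in $W$. Answer sets are models made of head atoms, so (P1) holds for G91, G11 and K15. It is inherited by FAEEL and S16.

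For (P3), let $W$ be a G91, G11 or K15 world view of $\Pi$, and let $\Phi=\pi_X(W)$. The reduct $\mathit{Fix}(\Phi)^W$ is a possibly empty set of constraints satisfied by every member of $W$. Hence $W$ is a world view of $\Pi\cup\mathit{Fix}(\Phi)$. Any world view of this program has profile $\Phi$, so it gives the same reduct and equals $W$. A unique K15 world view is also the unique S16 world view, which settles S16. For FAEEL, $W$ is retained by subjective constraint monotonicity, and uniqueness is inherited from G91.

*Passivity.* For G91 and FAEEL this follows from ESP. For G11 and K15, let $Q$ be a query over $U=At(\Pi)$, let $W$ be a view, and evaluate the atoms of $U$ in $Q^W$ according to some $I\subseteq U$.

Under K15, complementary subjective literals receive complementary values, so the result is one of the programs $P_\Phi$. Under G11 it is either $P_{\pi_U(W)}$ or the empty program. In both cases it is consistent, and the Splitting Theorem gives
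$$AS(\Pi^W\cup Q^W)|_U=AS(\Pi^W).$$
These reducts depend only on $\pi_U(W)$. So each world view of $\Pi\cup Q$ restricts to one of $\Pi$, and each world view $V$ of $\Pi$ is the restriction of exactly one of $\Pi\cup Q$, namely $AS(\Pi^V\cup Q^V)$. If $\Pi$ is objective, then $\Pi\cup Q$ has at most one K15 world view, and S16 agrees with K15 on it.

*Facts.* For G91 and FAEEL use ESP. Under G11 and K15, every world view $W$ of $F\cup T$ has $W|_Z=\{F\}$. For any view with this restriction, the reduct replaces each subjective literal about $Z$ by an expression that has the same truth value in $F$. The Splitting Theorem then gives the required equation. ∎

### 6.2 Attainable World Views

In this subsection, $\mathcal S$ is regular and top-modular, and $C$ denotes a finite set of subjective constraints.

**Lemma 6.1.** *Let $B$ be a bottom and $T$ a top over $U$, and let $At(C)\subseteq U$. If every profile $\Phi$ with $\mathcal S(T/\Phi)\ne\emptyset$ satisfies $C$, then $\mathcal S(B\cup T\cup C)=\mathcal S(B\cup T)$.*

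*Proof.* If $\Phi$ satisfies $C$, then $(T\cup C)/\Phi=T/\Phi$. Otherwise $(T\cup C)/\Phi$ contains the empty constraint and has no world view by (P1), while $T/\Phi$ has none by hypothesis. So $T$ and $T\cup C$ have the same table. ∎

**Lemma 6.2.** *If $W\in\mathcal S(\Pi\cup C)$ and $X\supseteq At(\Pi\cup C)$ is finite, then $\mathcal S(\Pi\cup\mathit{Fix}(\pi_X(W)))=\{W\}$. Consequently, for every profile $\Phi$ on a finite $X\supseteq At(\Pi)$, the program $\Pi\cup\mathit{Fix}(\Phi)$ has at most one world view.*

*Proof.* Let $\Phi=\pi_X(W)$. By (P3), $\mathcal S(\Pi\cup C\cup\mathit{Fix}(\Phi))=\{W\}$. The table of the top $\mathit{Fix}(\Phi)$ over $X$ is nonempty only at $\Phi$, and $\Phi$ satisfies $C$ by (P1). Lemma 6.1 therefore allows us to drop $C$. For the second claim take $C=\mathit{Fix}(\Phi)$, noting that every world view then has profile $\Phi$. ∎

**Lemma 6.3.** *Let $B$ be a bottom and $T$ a top over $U$, and let $\Phi$ be a profile on $U$ such that $T/\Phi$ has at most one world view. Then*
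$$\mathcal S(B\cup T\cup\mathit{Fix}(\Phi))=\{V\sqcup W:\ V\in\mathcal S(B\cup\mathit{Fix}(\Phi)),\ W\in\mathcal S(T/\Phi)\}.$$

*Proof.* The tops $T\cup\mathit{Fix}(\Phi)$ and $(T/\Phi)\cup\mathit{Fix}(\Phi)$ have the same table: its entry is $\mathcal S(T/\Phi)$ at $\Phi$ and is empty elsewhere. So the left-hand side equals $\mathcal S(P_1\cup P_2)$, where $P_1=B\cup\mathit{Fix}(\Phi)$ and $P_2=T/\Phi$.

These two programs share no atoms. Each has at most one world view, by Lemma 6.2 and by hypothesis. Choose objective programs $O_i$ with $At(O_i)\subseteq At(P_i)$ and $\mathcal S(O_i)=\mathcal S(P_i)$, using the construction of Section 2 or the empty constraint.

As tops over $At(P_1)$, the programs $P_2$ and $O_2$ have the same constant table. The same holds for $P_1$ and $O_1$ as tops over $At(P_2)$. Hence
$$\mathcal S(P_1\cup P_2)=\mathcal S(P_1\cup O_2)=\mathcal S(O_1\cup O_2).$$
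The claim follows from $AS(O_1\cup O_2)=AS(O_1)\sqcup AS(O_2)$. ∎

The next lemma uses two copies of a program. Given a finite set $X$, we write $X'$ for a disjoint copy of it, and we mark renamed programs, views and profiles with a prime.

**Lemma 6.4 (Constraints cannot restore consistency).** *If $\mathcal S(\Pi\cup C)\neq\emptyset$, then $\mathcal S(\Pi)\ne\emptyset$.*

*Proof.* Let $W\in\mathcal S(\Pi\cup C)$, $X=At(\Pi\cup C)$ and $\Phi=\pi_X(W)$. By Lemma 6.2, $\mathcal S(\Pi\cup\mathit{Fix}(\Phi))=\{W\}$. Suppose that $\mathcal S(\Pi)=\emptyset$, and put
$$D=\{\,\leftarrow\Phi,\overline L\ :\ L\in\Phi'\,\},\qquad\Omega=\Pi\cup\Pi'\cup D .$$
The constraints $D$ say that if the first copy has profile $\Phi$, then the second has profile $\Phi'$.

First regard $T=\Pi'\cup D$ as a top over $X$. We have $T/\Phi=\Pi'\cup\mathit{Fix}(\Phi')$, whose only world view is $W'$ by (P2). For $\Psi\neq\Phi$ we have $T/\Psi=\Pi'$, which has no world view. By Lemmas 6.1 and 6.3,
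$$\mathcal S(\Omega)=\mathcal S(\Omega\cup\mathit{Fix}(\Phi))=\{W\sqcup W'\}.$$

Now regard $\Pi\cup D$ as a top over $X'$. We have $(\Pi\cup D)/\Phi'=\Pi$, which has no world view. By Lemma 6.1, $\mathcal S(\Omega)=\mathcal S(\Omega\cup\{\leftarrow\Phi'\})$. But $W\sqcup W'$ violates the constraint $\leftarrow\Phi'$, contradicting (P1). ∎

**Definition 6.6 (Attainable world views).** The *attainable* world views of $\Pi$ are the members of
$$\mathcal S^*(\Pi)=\bigcup_C\mathcal S(\Pi\cup C),$$
where $C$ ranges over all finite sets of subjective constraints.

By (P1), $\mathcal S^*$ is a pre-semantics.

**Lemma 6.5.** *For every finite $X\supseteq At(\Pi)$,*
$$\mathcal S^*(\Pi)=\bigcup_{\Phi\text{ on }X}\mathcal S(\Pi\cup\mathit{Fix}(\Phi)).$$
*Distinct members of $\mathcal S^*(\Pi)$ have distinct profiles on $X$.*

*Proof.* The inclusion from right to left holds by definition. Conversely, let $W\in\mathcal S(\Pi\cup C)$ and $Z=X\cup At(C)$. By Lemma 6.2,
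$$\mathcal S(\Pi\cup\mathit{Fix}(\pi_Z(W)))=\{W\}.$$
Since $\mathit{Fix}(\pi_X(W))\subseteq\mathit{Fix}(\pi_Z(W))$, Lemma 6.4 yields a world view $W_1$ of $\Pi\cup\mathit{Fix}(\pi_X(W))$.

By (P1), $W$ and $W_1$ have the same profile on $X$ and use no atoms outside $X$. They therefore have the same profile on $Z$, and Lemma 6.2 applied to $W_1$ gives $W_1=W$. The last claim follows from (P1) and Lemma 6.2. ∎

### 6.3 Top-down Splitting by Preference

There are top-modular semantics without ESP. The following construction produces them.

**Proposition 6.2.** *Let $\mathcal M$ be a pre-semantics with ESP. Let $\prec$ be a strict partial order on views such that $W\prec W_1$ implies $V\sqcup W\prec V\sqcup W_1$ whenever $V$ shares no atoms with $W$ or $W_1$. Let $\mathcal S(\Pi)=\max_\prec\mathcal M(\Pi)$ be the set of maximal members of $\mathcal M(\Pi)$. Then, for every bottom $B$ and top $T$ over $U$,*
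$$\mathcal S(B\cup T)=\max\nolimits_\prec\{V\sqcup W:\ V\in\mathcal M(B),\ W\in\mathcal S(T/\pi_U(V))\}.$$
*In particular, if $\mathcal S$ is a semantics, it is top-modular.*

*Proof.* By ESP, the set in braces is a subset of the finite set $\mathcal M(B\cup T)$. Each member of the latter equals or lies below a member of the former, as one sees by replacing its top component with a maximal one. So the two sets have the same maximal members. ∎

In both examples below, $\prec$ is strict inclusion.

**Example 6.1.** Take $\mathcal M=\mathrm{G91}$. The resulting semantics inherits (P1)–(P3). Objective programs are passive, since with a query added they have at most one G91 world view.

The program $\{p\mid q,\ \ \leftarrow q,\mathbf Kp\}$ has the G91 world views $\{\{p\}\}$ and $\{\{p\},\{q\}\}$, and only the second is selected. Adding $\leftarrow\mathit{not}\,\mathbf Kp$ makes the first one the selected world view. So this top-modular semantics violates subjective constraint monotonicity, and hence ESP.

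**Example 6.2.** Using the G91 reduct, let $N(\Pi,W)$ consist of the answer sets of $\Pi^W$ that satisfy every $\ell$ for which $W$ satisfies $\mathbf K\ell$. Let $\mathcal M(\Pi)$ be the set of views $W$ with $W=N(\Pi,W)$. Like the logic FEEL of Fandinno (2019), this pre-semantics accepts proper subsets of the answer sets of an objective program.

Let $B$ and $T$ be a bottom and a top over $U$, let $Y=At(T)\setminus U$, and let $W$ be a view on $U\cup Y$. The reducts of $B$ and $T$ share no atoms, so
$$N(B\cup T,W)=N(B,W|_U)\sqcup N(T/\pi_U(W),W|_Y).$$
Hence $\mathcal M$ satisfies ESP.

Its maximal members define a semantics, since for a consistent objective $\Pi$ the greatest member is $AS(\Pi)$. Postulates (P1) and (P2) are clear. Postulate (P3) follows from ESP for $\mathcal M$, because a member of $\mathcal M(\Pi)$ is determined by its profile on $At(\Pi)$.

This regular, top-modular semantics does give $\Pi_1$ the world view $\{\{p\}\}$. However, it also gives $\{p\mid q,\ \ h\leftarrow\mathbf Kp\}$ the world view $\{\{p,h\}\}$, in which $p$ has become known merely because a rule asked about it.

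## 7 Main Result

We now show that both examples reflect general facts. Every regular, top-modular semantics is a selection from a pre-semantics with ESP. It can cut the answer sets of objective programs only if some objective program is disturbed by a mere query.

**Theorem 7.1 (Structure of top-down splitting).** *Let $\mathcal S$ be a regular, top-modular semantics.*

*(a) $\mathcal S^*$ satisfies ESP. For every $\Pi$ we have $\mathcal S(\Pi)\subseteq\mathcal S^*(\Pi)$, and $\mathcal S(\Pi)$ is empty only if $\mathcal S^*(\Pi)$ is.*

*(b) If $\Pi$ is passive, then $\mathcal S(\Pi)=\mathcal S^*(\Pi)$.*

*(c) Suppose that all objective programs are passive. Then $\mathcal S^*$ is a semantics, and $\mathcal S$ coincides with G91 on epistemically stratified programs. Moreover, for every objective bottom $B$ and every top $T$ over $U$, each $W\in\mathcal S(B\cup T)$ has $W|_U=AS(B)$.*

*Proof.* *Part (a).* The second sentence follows from Definition 6.6 and Lemma 6.4. For ESP, let $B$ and $T$ be a bottom and a top over $U$, and let $Y=At(T)\setminus U$. By Lemma 6.5,
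$$\mathcal S^*(B\cup T)=\bigcup_{\Phi\text{ on }U}\ \bigcup_{\Psi\text{ on }Y}\mathcal S\big(B\cup(T\cup\mathit{Fix}(\Psi))\cup\mathit{Fix}(\Phi)\big).$$
Here $T\cup\mathit{Fix}(\Psi)$ is a top over $U$. Its simplification by $\Phi$ is $(T/\Phi)\cup\mathit{Fix}(\Psi)$, which has at most one world view by Lemma 6.2. By Lemma 6.3, the term for $\Phi$ and $\Psi$ equals
$$\{V\sqcup W:\ V\in\mathcal S(B\cup\mathit{Fix}(\Phi)),\ W\in\mathcal S((T/\Phi)\cup\mathit{Fix}(\Psi))\}.$$
Every such $V$ has $\pi_U(V)=\Phi$. Taking the unions and applying Lemma 6.5 to $T/\Phi$ and to $B$, we get
$$\mathcal S^*(B\cup T)=\{V\sqcup W:\ V\in\mathcal S^*(B),\ W\in\mathcal S^*(T/\pi_U(V))\}.$$

We record a consequence. By Lemma 6.5 with $X=\emptyset$, $\mathcal S^*$ agrees with $\mathcal S$ on programs without atoms. Applying ESP to a top $C$ of subjective constraints, with $U=At(\Pi\cup C)$, therefore gives
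$$\mathcal S^*(\Pi\cup C)=\{W\in\mathcal S^*(\Pi):\ W\text{ satisfies }C\}.\tag{1}$$

*Part (b).* Let $X=At(\Pi)$ and $A=\mathcal S^*(\Pi)$, and write $\pi$ for $\pi_X$. Suppose that there is some $W\in A\setminus\mathcal S(\Pi)$. By (a), there is also some $V\in\mathcal S(\Pi)$. We shall link two copies of $\Pi$ so that one takes the view $W$ whenever the other takes $V$.

Let $\sigma$ be the permutation of $A$ that exchanges $V$ and $W$ and fixes everything else. Define a map $f$ from the profiles on $X$ to $A$ by
$$f(\pi(E))=\sigma(E)\quad\text{for }E\in A,\qquad f(\Phi)=V\quad\text{for all other }\Phi.$$
This is well defined by Lemma 6.5. Consider the symmetric relation on profiles
$$R=\{(\Phi,\Psi):\ \Psi=\pi(f(\Phi))\ \text{ or }\ \Phi=\pi(f(\Psi))\}.$$
For every profile $\Phi$ and every $E\in A$,
$$(\Phi,\pi(E))\in R\iff E=f(\Phi).\tag{2}$$
The implication from right to left is clear. For the converse, if $\pi(E)=\pi(f(\Phi))$, then $E=f(\Phi)$ by Lemma 6.5. Otherwise $\Phi=\pi(\sigma(E))$, and so $f(\Phi)=\sigma(\sigma(E))=E$.

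Put
$$D=\{\,\leftarrow\Phi,\Psi'\ :\ (\Phi,\Psi)\notin R\,\},\qquad\Omega=\Pi\cup\Pi'\cup D,$$
and regard $T=\Pi'\cup D$ as a top over $X$. Then
$$T/\Phi=\Pi'\cup\{\,\leftarrow\Psi'\ :\ (\Phi,\Psi)\notin R\,\}.$$
By (1), (2) and (P2), $\mathcal S^*(T/\Phi)=\{f(\Phi)'\}$. By (a), $\mathcal S(T/\Phi)=\{f(\Phi)'\}$ as well. So $T$ has the same table as the query
$$Q=\bigcup_\Phi O_{f(\Phi)'}[\Phi].$$
Top-modularity gives $\mathcal S(\Omega)=\mathcal S(\Pi\cup Q)$. Since $\Pi$ is passive,
$$\{G|_X:\ G\in\mathcal S(\Omega)\}=\mathcal S(\Pi).\tag{3}$$
On the other hand, (a) gives
$$\mathcal S(\Omega)\subseteq\mathcal S^*(\Omega)=\{E\sqcup\sigma(E)':\ E\in A\}.\tag{4}$$

As $V\in\mathcal S(\Pi)$, equations (3) and (4) imply $V\sqcup W'\in\mathcal S(\Omega)$. Since $R$ is symmetric, exchanging $X$ and $X'$ maps $\Omega$ to itself. By (P2), $W\sqcup V'\in\mathcal S(\Omega)$. Now (3) gives $W\in\mathcal S(\Pi)$, a contradiction.

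*Part (c).* By (b), $\mathcal S^*$ agrees with $\mathcal S$ on objective programs, so it is a semantics. It satisfies ESP, so on stratified programs it coincides with G91 and yields at most one world view (Section 4). By (a), $\mathcal S$ equals $\mathcal S^*$ on those programs. Finally, each $W\in\mathcal S(B\cup T)$ belongs to $\mathcal S^*(B\cup T)$, so $W|_U\in\mathcal S^*(B)$. For objective $B$ this means $W|_U=AS(B)$. ∎

Example 6.1 shows that $\mathcal S$ may differ from $\mathcal S^*$ even under the hypothesis of (c). Example 6.2 shows that this hypothesis cannot be dropped. The next theorem says when the selection disappears.

**Theorem 7.2 (Characterization of ESP).** *For a regular semantics $\mathcal S$, the following are equivalent.*

1. *$\mathcal S$ satisfies ESP.*
2. *$\mathcal S$ is compositional.*
3. *$\mathcal S$ is top-modular and has subjective constraint monotonicity.*
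4. *$\mathcal S$ is top-modular and every program is passive.*

*Proof.* The equation defining ESP gives statement 2 directly. Applied to subjective constraints and to queries, it gives statements 3 and 4.

For the converses, it suffices by Theorem 7.1(a) to show that $\mathcal S=\mathcal S^*$. Under statement 3 this follows from Definition 6.6, and under statement 4 from Theorem 7.1(b).

Assume statement 2, and suppose that $\mathcal S\neq\mathcal S^*$. Among the programs on which they differ, choose $\Pi$ with $|\mathcal S^*(\Pi)|$ least. Let $X=At(\Pi)$ and
$$C=\{\,\leftarrow\pi_X(E)\ :\ E\in\mathcal S^*(\Pi)\setminus\mathcal S(\Pi)\,\}.$$
By equation (1) and Lemma 6.5, $\mathcal S^*(\Pi\cup C)=\mathcal S(\Pi)$. This set is smaller than $\mathcal S^*(\Pi)$, so the choice of $\Pi$ gives
$$\mathcal S(\Pi\cup C)=\mathcal S^*(\Pi\cup C)=\mathcal S(\Pi).$$
By bottom-modularity, $\Pi$ and $\Pi\cup C$ are interchangeable as bottoms over $X$.

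Take $W\in\mathcal S^*(\Pi)\setminus\mathcal S(\Pi)$ and the top $T=\mathit{Fix}(\pi_X(W))$. Then $W\in\mathcal S(\Pi\cup T)$ by Lemma 6.5. Hence $W\in\mathcal S(\Pi\cup C\cup T)$, although $W$ violates $C$. This contradicts (P1). ∎

The rule of Costantini and Formisano uses slightly more than the table. It also records which literals about $U$ occur in the top, and which occur in its constraints. This takes $O(|U|)$ bits. We therefore allow arbitrary additional information.

**Definition 7.1 (Annotated law).** An *annotated top-down law* for $\mathcal S$ is a pair of functions $\alpha,\Lambda$, where each $\alpha(U,T)$ is a bit string, such that
$$\mathcal S(B\cup T)=\Lambda\big(U,B,\tau_U(T),\alpha(U,T)\big)$$
for all bottoms $B$ and tops $T$ over $U$. Its *size* $s(k)$ is the supremum of the lengths of $\alpha(U,T)$ for $|U|=k$.

**Theorem 7.3 (Annotations are unnecessary or exponential).** *Let $\mathcal S$ be a semantics that evaluates facts. Either $\mathcal S$ is top-modular, or there is a constant $u$ such that every annotated top-down law for $\mathcal S$ has $s(k)\ge2^{k-u}$ for all $k\ge u$.*

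*Proof.* We use the standard counting argument for one-way communication (see Kushilevitz and Nisan 1997). Suppose that $\mathcal S$ is not top-modular. Choose a bottom $B$ and tops $T_0,T_1$ over some $U$ such that the tables are equal but $\mathcal S(B\cup T_0)\ne\mathcal S(B\cup T_1)$.

Let $u=|U|$, and let $Z$ be a set of $m=k-u$ fresh atoms. For $F\subseteq Z$ write $\Phi_F=\pi_Z(\{F\})$. For each function $g$ from the subsets of $Z$ to $\{0,1\}$, define a top over $U\cup Z$ by
$$T^g=\bigcup_{F\subseteq Z}T_{g(F)}[\Phi_F].$$

Let $\Psi$ be a profile on $U$ and $\Phi$ a profile on $Z$. If $\Phi=\Phi_F$ for some $F$, then $T^g/(\Psi\cup\Phi)=T_{g(F)}/\Psi$. Otherwise $T^g/(\Psi\cup\Phi)$ is the empty program. Hence all the tops $T^g$ have the same table.

The program $B\cup T^g$ is a top over $Z$, so evaluation of facts gives
$$\mathcal S(B\cup F\cup T^g)=\{\{F\}\sqcup W:\ W\in\mathcal S(B\cup T_{g(F)})\}.\tag{5}$$
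If $g(F)\ne h(F)$, the bottom $B\cup F$ therefore distinguishes $T^g$ from $T^h$. So the $2^{2^m}$ tops must receive distinct annotations. There are fewer than $2^{2^m}$ strings of length less than $2^m$, and hence $s(k)\ge2^m$. ∎

**Corollary 7.1.** *(a) If a regular semantics evaluates facts and has an annotated top-down law of size $o(2^k)$, then Theorem 7.1 applies to it. If, in addition, all programs are passive, it satisfies ESP.*

*(b) Every annotated top-down law for G11, K15 or S16 has size $\Omega(2^k)$.*

*Proof.* Part (a) follows from Theorems 7.3 and 7.2.

For (b), consider the stratified program $\{p\mid q,\ \ h\leftarrow\mathbf Kp,\ \ \leftarrow\mathit{not}\,h\}$, of the kind used by Cabalar et al. (2021) to refute ESP. It has the world view $\{\{p,h\}\}$ under G11 and K15, and none under G91. By Proposition 6.1 and Theorem 7.1(c), G11 and K15 are not top-modular, so Theorem 7.3 gives the bound.

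For S16, we repeat the construction of Theorem 7.3 with $U=\{p,q\}$ and
$$B=\{p\mid q\},\qquad T_0=\{\leftarrow\mathit{not}\,\mathbf Kp\},\qquad T_1=\{h\leftarrow\mathit{not}\,\mathbf Kp,\ \ \leftarrow\mathbf Kh\}.$$
Under S16, both tops have the single world view $\{\emptyset\}$ at profiles containing $\mathbf Kp$, and no world view elsewhere. So all the $T^g$ have the same S16 table.

The program $B\cup T_0$ has a K15 world view. A model of $B\cup T_1$ must satisfy $\mathit{not}\,\mathbf Kh$, and hence $\mathbf Kp$. The corresponding K15 reduct $\{p\mid q,\ h\leftarrow\mathit{not}\,p\}$ has the answer set $\{q,h\}$, so $B\cup T_1$ has no K15 world view.

By (5) for K15, the program $B\cup F\cup T^g$ has a K15 world view exactly when $g(F)=0$. A program has an S16 world view if and only if it has a K15 world view. So the tops $T^g$ are pairwise distinguished under S16 too, and $s(k)\ge2^{k-2}$ for $k\ge2$. ∎

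## 8 Conclusions

We have examined top-down splitting without committing to a combination rule. For regular semantics, ESP is the only way in which the world views of the two layers can determine those of the whole. If the rule may also read the text of the bottom, the freedom gained lies in selecting among views that still split bottom-up.

Consequently, no regular semantics has all three of the following features: a top can be replaced by its precomputed world views; querying an ordinary program leaves it unchanged; and some top can cut the answer sets of an ordinary program. Any two can be had together, as G91, K15 and Example 6.2 show. In particular, for G11, K15 and S16, a general method of preparing a top for an unknown bottom must retain exponentially many bits beyond its table in the worst case.

Our proofs concern finite ground programs with double negation allowed in bodies, and semantics that extend the usual answer sets. They do not cover the rational semantics of Shen and Eiter (2025), which changes the answer sets themselves. We have not checked regularity for the semantics of Fariñas del Cerro et al. (2015). It also remains open exactly which selections from a pre-semantics with ESP are top-modular; Proposition 6.2 gives a sufficient condition.
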